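# Zero Decoding Failure Rate with Compact Keys: Random MDPC Codes over Large Groups with Few Conjugacy Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cryptosystems built on quasi-cyclic moderate-density parity-check (MDPC) codes have compact keys, but their decoders can fail. With two circulant blocks of column weight $v$, no decoder corrects every error of weight $v$, while the usual rate-$1/2$ parameters require almost $2v$ errors. We show that this obstacle can be removed by changing the group. We replace the cyclic group by any group of order $r$ with at most $r^{1-2\gamma}$ conjugacy classes, for a fixed $0<\gamma<1/2$, and take $\sqrt r/\ln r\le v\le\sqrt r\ln r$. We prove that, for large $r$ and all but a fraction $\exp(-r^{1/2-\gamma})$ of the keys, two iterations of parallel majority bit flipping correct *every* error of weight at most $(r/v)\sqrt{\gamma\ln r}/320$. For $v=\Theta(\sqrt r)$, this radius exceeds any constant multiple of $v$. No independence assumption is used. The main step is a formula for the syndrome weight that holds simultaneously for all errors in this range. For key and error weights proportional to $\lambda$, we obtain a BIKE-like scheme with public keys and ciphertexts of $O(\lambda^2/\sqrt{\ln\lambda})$ bits that is perfectly correct for all but a negligible fraction of its keys. The results are asymptotic and concern correctness only.

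**Index Terms.** Regular binary codes, MDPC, group algebras, decoding failure rate, parallel bit-flipping decoder, syndrome weight, code-based cryptography.

## I. Introduction

Binary codes with a sparse, regular parity-check matrix can be decoded by Gallager's bit-flipping procedure [1]. When the row weight is about the square root of the length, they are called MDPC codes, and the sparse matrix can serve as the private key of a cryptosystem [2]. BIKE [3] and LEDAcrypt [4] use Quasi-Cyclic (QC) MDPC codes, so that an $r\times r$ block of the public matrix takes only $r$ bits to store.

A central difficulty in these designs is the Decoding Failure Rate (DFR). Failures reveal information about the private key [5], so the DFR must be far smaller than any simulation can measure.

Annechini, Barenghi and Pelosi [6] estimate the DFR of the two-iteration parallel decoder by following the syndrome weight, then the first iteration, then the second. Their model treats the checks on a given bit as independent. It describes regular codes without further structure, and is then applied to QC parameters. Later work models three iterations on QC codes [7] and the syndrome weight of QC codes [8]. This raises a natural question: is there an ensemble with compact keys whose syndrome weights provably behave like those of an unstructured code, with no exceptional error patterns?

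For QC codes the answer is negative. If $v$ is the column weight, they have codewords of weight $2v$, and *near-codewords* of weight $v$ whose syndrome has weight at most $v$. These cause an error floor [9]–[11]. In particular, once the error weight $t$ reaches $v$, the DFR is positive for every key and every decoder. The first BIKE parameter set has $v=71$ and $t=134$.

Unconditional guarantees have been obtained below this barrier. Tillich [12] proved that one iteration corrects $\lfloor v/(2s)\rfloor$ errors if any two columns share at most $s$ rows. For random regular codes of length $n$ with $v=\Theta(\sqrt n)$, this gives $\Omega(\sqrt n\ln\ln n/\ln n)$ errors. His analysis of two iterations uses an independence assumption. Santini, Battaglioni, Baldi and Chiaraluce [13] refined the intersection criterion and bounded the DFR of one iteration. The radii obtained from column intersections do not exceed about $v/2$.

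In another direction, Chimal-Dzul, Gassner, Rosenthal and Schnyder [14] outlined a version of BIKE over an arbitrary group algebra. They suggested non-commutative groups as a way of weakening the algebraic structure. We study their ensemble, for which we know of no earlier correction guarantee beyond column intersections.

**Contribution.** Fix $0<\gamma<1/2$. Let $G$ be a group of large order $r$ with at most $r^{1-2\gamma}$ conjugacy classes, and let $\sqrt r/\ln r\le v\le\sqrt r\ln r$. For all but a fraction $\exp(-r^{1/2-\gamma})$ of the keys we prove the following.

1. Every error of weight $t\le (r/v)\sqrt{\gamma\ln r}/160$ has syndrome weight $\frac r2(1-\exp(-2vt/r))+o(r)$ (Theorem 1).
2. Two iterations with majority thresholds correct every error of weight at most $(r/v)\sqrt{\gamma\ln r}/320$ (Theorem 2).

Thus, if $v$ and $t$ are any fixed multiples of $\sqrt r$, the DFR of almost every sufficiently long code in the ensemble is exactly zero. This includes errors chosen with knowledge of the key. The radius is also beyond the reach of the expander argument of [15], which needs $t$ columns to cover $\Omega(vt)$ rows and hence $t=O(r/v)$.

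The constants are far too weak for standardized lengths, and we do not analyze the hardness of the underlying decoding problems.

## II. Preliminaries

**Notation.** Vectors and matrices are in typewriter font, $\mathrm{wt}(\cdot)$ is the Hamming weight, and $[w]=\{1,\dots,w\}$. A set $J\subseteq[w]$ *omits* $w-|J|$ indices. The centralizer of $z\in G$ is $C(z)$. We recall that $\sum_z|C(z)|$ equals $|G|$ times the number of conjugacy classes.

Fix $n_0\ge2$ and a group $G$ of order $r$. Put $n=n_0r$ and $w=n_0v$. A *key* is a tuple $(\mathtt h_1,\dots,\mathtt h_{n_0})$ of elements of weight $v$ in the group algebra $\mathbb F_2[G]$. The syndrome of $\mathtt e=(\mathtt e_1,\dots,\mathtt e_{n_0})\in\mathbb F_2[G]^{n_0}$ is
$$\mathtt s=\mathtt H\mathtt e^{\mathtt T}=\mathtt e_1\mathtt h_1+\dots+\mathtt e_{n_0}\mathtt h_{n_0}.$$
The $r\times n$ matrix $\mathtt H$ is $(v,w)$-regular. Cyclic groups give the QC codes of [2].

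We describe a key by a *list* $a=(a_1,\dots,a_w)\in G^w$. Index $i$ belongs to block $b(i)=\lceil i/v\rceil$, and $\mathtt h_b=\sum_{b(i)=b}a_i$. We write $A=\{a_1,\dots,a_w\}$. Positions are pairs $(b,x)\in[n_0]\times G$, and parity checks are elements of $G$. Position $(b,x)$ is involved in the checks $xa_i$ with $b(i)=b$.

For a set $E$ of positions, let $E_i=\{x:(b(i),x)\in E\}$, so that $\sum_i|E_i|=v|E|$. For $J\subseteq[w]$ and $y\in G$, define
$$N^E_J(y)=|\{i\in J:\ y\in E_ia_i\}|,\qquad B^E(J)=\frac1r\sum_{y\in G}(-1)^{N^E_J(y)}.$$
If $E$ is the support of $\mathtt e$, then
$$\mathrm{wt}(\mathtt H\mathtt e^{\mathtt T})=\frac r2\big(1-B^E([w])\big),\qquad |B^E([w])-B^E(J)|\le\frac{2|E|(w-|J|)}r. \tag{1}$$
The inequality holds because each index affects at most $|E|$ checks.

> **Algorithm 1: Two-iteration majority bit flipping**
>
> Input: $\mathtt H$ and a syndrome $\mathtt s$. Set $\bar{\mathtt e}=0$ and repeat twice:
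> 1. For each position $j$, compute the number $\mathtt{upc}_j$ of unsatisfied checks involving $j$.
> 2. For each $j$ with $\mathtt{upc}_j>v/2$, flip $\bar e_j$ and add column $j$ of $\mathtt H$ to $\mathtt s$.
>
> Output: $\bar{\mathtt e}$.

Decoding succeeds if $\bar{\mathtt e}=\mathtt e$. Positions where the two vectors differ are called *discrepancies*.

We use two standard probabilistic facts.

* **(F1)** Suppose that a function $f$ of $m$ independent variables changes by at most $c$ when one variable changes. Then $\mathrm{Var}(f)\le mc^2$ [16]. Moreover, for $x\ge0$, each of the events $f-\mathbb Ef\ge x$ and $f-\mathbb Ef\le-x$ has probability at most $\exp(-2x^2/(mc^2))$ [17].
* **(F2)** Suppose that at most $w$ events are revealed in turn, each with conditional probability at most $p$ given the past. If $x\ge8wp$, the probability that at least $x$ of them occur is at most $\binom w{\lceil x\rceil}p^{\lceil x\rceil}\le\exp(-x)$.

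## III. Decoding Failure Rate Analysis

We follow the three stages of [6], proving at each stage a statement about all errors. Section III-A determines the syndrome weight. Section III-B deduces that the first iteration leaves few discrepancies. Section III-C shows that the second iteration removes them.

In these three subsections, $n_0\ge2$ and $0<\gamma<1/2$ are fixed, and
$$G\text{ has at most }r^{1-2\gamma}\text{ conjugacy classes},\qquad \sqrt r/\ln r\le v\le\sqrt r\ln r. \tag{2}$$
All statements are for sufficiently large $r$. Asymptotic notation is uniform in everything except $n_0$ and $\gamma$. We set
$$Q=\exp\!\Big(\frac{\sqrt{\gamma\ln r}}{160}\Big),\qquad T=\frac rv\ln Q.$$
Then $Q=r^{o(1)}$ and $\ln r=Q^{o(1)}$. Each of $v,w,T$ is $r^{1/2+o(1)}$, and both $wT/r$ and $T/w$ are $Q^{o(1)}$.

We draw the list $a$ uniformly from $G^w$. An event is *overwhelming* if its complement has probability $O(\exp(-r^{1/2-7\gamma/8}))$. The entries within each block are distinct with probability at least $\exp(-n_0v^2/r)\ge\exp(-n_0\ln^2r)$, and conditioned on this the key is uniform. Therefore any fixed number of overwhelming events hold together for all but a fraction $\exp(-r^{1/2-\gamma})$ of the keys.

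### A. Syndrome Weight of Every Error Vector

**Theorem 1 (Syndrome Weight).** *Assume (2). With overwhelming probability, every vector $\mathtt e$ of weight $t\le T$ satisfies*
$$\Big|\mathrm{wt}(\mathtt H\mathtt e^{\mathtt T})-\frac r2\big(1-\exp(-2vt/r)\big)\Big|\le rQ^{-4}. \tag{3}$$

For one fixed error, (3) follows easily from (F1). A union bound over errors is not available: when $v=\Theta(\sqrt r)$, there are more errors than keys.

We instead estimate the syndrome weight from a small random sample of the error, and take a union bound over samples. Concentration of measure shows that, for every typical sample, the estimate has the expected value after a few indices are deleted from the key. Non-commutativity then allows us to show that the deletion has little effect.

The proof borrows the sampling idea of Maurey's empirical method [18], the blowing-up lemma [19] and the deletion method [20]. It needs four lemmas and the following parameters:
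$$\theta=Q^{-100},\quad L=\lceil15\ln Q\rceil,\quad U=(4/\theta)^L,\quad k=wQ^{-48},\quad k^*=wQ^{-36},\quad R=r^{1/2-\gamma/4}.$$
Since $\ln U=(1500+o(1))\ln^2Q$ and $1500/160^2<1/16$, we have
$$U\le r^{\gamma/16},\qquad 2^{-L}\le Q^{-10}. \tag{4}$$

Given $a$ and $E$, call $J\subseteq[w]$ *clean* if the elements $a_i$, $i\in J$, are distinct and
$$|E_ia_i\cap xA|\le R\qquad\text{for all }i\in J,\ x\in G.$$
Subsets of clean sets are clean. The next lemma is the only place where the hypothesis on $G$ is used.

**Lemma 1.** *With overwhelming probability, every set $E$ of at most $T$ positions has a clean set that omits at most $k$ indices.*

*Proof.* Let $Z=\{z\in G:|C(z)|>r^{1-\gamma}\}$. This set is closed under inversion. By (2), $\sum_z|C(z)|\le r^{2-2\gamma}$, so $|Z|\le r^{1-\gamma}$.

Put $\Delta=r^{1/2-3\gamma/4}$ and $p=r^{-\gamma}+2w/r$, so that $wp=o(\Delta)$. We claim that the following hold except with probability $(1+w+r^2)\exp(-\Delta)$.

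* (a) At most $\Delta$ entries of $a$ repeat an earlier entry.
* (b) For each $i$, at most $\Delta$ indices $j\ne i$ satisfy $a_j^{-1}a_i\in Z$.
* (c) For all $g\in G$ and $z\notin Z$, we have $|A\cap gAz|\le2\Delta$.

Properties (a) and (b) follow from (F2), conditioning on $a_i$ for (b).

For (c), consider the permutation $\pi(x)=gxz$ of $G$. Its fixed points are the solutions of $xz^{-1}x^{-1}=g$. They form the empty set or a coset of $C(z)$, so there are at most $r^{1-\gamma}$ of them. Mark index $i$ if $a_i$ is a fixed point, or equals $\pi(a_j)$ or $\pi^{-1}(a_j)$ for some $j<i$. Given the earlier entries, this has probability at most $p$. By (F2), at most $\Delta$ indices are marked, except with probability $\exp(-\Delta)$.

If $x\in A\cap\pi(A)$, then both $x$ and $\pi^{-1}(x)$ occur in the list. Either they coincide, or the one whose first occurrence is later has a marked index. In both cases $x\in\{a_i,\pi(a_i)\}$ for a marked $i$. A union bound over $(g,z)$ proves the claim.

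Now assume (a)–(c) and fix $E$. Call $i$ *rich* if, for some $x_i\in G$, the set $S_i=E_i\cap x_iAa_i^{-1}$ has more than $R$ elements. If $i$ and $j$ are rich and $a_j^{-1}a_i\notin Z$, then (c) gives
$$|S_i\cap S_j|\le|A\cap x_i^{-1}x_j\,A\,a_j^{-1}a_i|\le2\Delta.$$

Let $m=\lceil2T/R\rceil=r^{\gamma/4+o(1)}$. Suppose that there are at least $m(\Delta+1)$ rich indices. By (b), we can greedily select $m$ of them with $a_j^{-1}a_i\notin Z$ for every pair. Their sets $S_i$ all lie in $\bigcup_iE_i$, which has at most $T$ elements. Hence
$$T\ge mR-m^2\Delta\ge2T-r^{1/2-\gamma/4+o(1)},$$
a contradiction.

Deleting the rich indices and the repeated entries leaves a clean set. It omits at most $m(\Delta+1)+\Delta=r^{1/2-\gamma/2+o(1)}\le k$ indices. ∎

Next we need to recover the parity of a count from a thinned version of it. For integers $j\ge0$, define
$$\varphi(j)=\begin{cases}(1-2/\theta)^j&j<L,\\0&j\ge L,\end{cases}\qquad \psi(j)=\sum_{l=0}^j(4/\theta)^{\min(l,L)},$$
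and let $u(j)=\psi(j+1)-\psi(j)=(4/\theta)^{\min(j+1,L)}$. The function $\varphi$ is a truncated alternating estimator of the kind introduced by Good and Toulmin [21]. The function $\psi$ controls both its bias and its increments.

**Lemma 2.** *The function $u$ is nondecreasing, and $|\varphi(j+1)-\varphi(j)|\le u(j)\le U$. If $\mathcal X$ is binomial with $N$ trials and success probability $\theta$, then*
$$\mathbb E\psi(\mathcal X)\le5^N,\qquad\theta\,\mathbb Eu(\mathcal X)\le4\cdot5^N,\qquad|\mathbb E\varphi(\mathcal X)-(-1)^N|\le2^{-L}\,\mathbb E\psi(\mathcal X).$$

*Proof.* The first sentence follows from the definitions. The first two bounds follow from $\psi(j)\le(1+4/\theta)^j$, from $\theta u(j)\le4(1+4/\theta)^j$, and from $\mathbb E(1+4/\theta)^{\mathcal X}=5^N$.

For the third, put $\zeta=1-2/\theta$. Since $1-\theta+\theta\zeta=-1$, we have $\mathbb E\zeta^{\mathcal X}=(-1)^N$. The quantity to be bounded is therefore $|\mathbb E[\zeta^{\mathcal X}\mathbf 1_{\mathcal X\ge L}]|$. Conditioned on the $L$-th success occurring at trial $l\le N$, the mean of $\zeta^{\mathcal X}$ is $\zeta^L(-1)^{N-l}$. The quantity is thus at most $(2/\theta)^L\Pr(\mathcal X\ge L)$. Finally, $\psi(j)\ge(4/\theta)^L$ for $j\ge L$. ∎

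For a set $F$ of positions, define
$$\widehat B^F(J)=\frac1r\sum_y\varphi(N^F_J(y)),\qquad\widehat P^F(J)=\frac1r\sum_y\psi(N^F_J(y)).$$
Both depend on the list only through $(a_i)_{i\in J}$.

Given $E$, let the *sample* $\mathcal F$ contain each position of $E$ independently with probability $\theta$. Write $\xi_{(b,x)}$ for the indicator of $(b,x)\in\mathcal F$. Define the *potential* of $J$ and the *load* of $i\in J$ by
$$P^E(J)=\mathbb E\,\widehat P^{\mathcal F}(J),\qquad\rho_i(J)=P^E(J)-P^E(J\setminus\{i\}).$$

If $J$ is clean, different indices counted by $N^E_J(y)$ correspond to different positions $(b(i),ya_i^{-1})$. Hence $N^{\mathcal F}_J(y)$ is binomial with $N^E_J(y)$ trials. For the same reason, $\xi_{(b(i),x)}$ is independent of $N^{\mathcal F}_{J\setminus\{i\}}(xa_i)$, and so
$$\rho_i(J)=\frac\theta r\sum_{x\in E_i}\mathbb E\,u\big(N^{\mathcal F}_{J\setminus\{i\}}(xa_i)\big). \tag{5}$$

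The following lemma allows indices to be deleted after the sample has been seen.

**Lemma 3.** *Fix a list $a$, a set $E$ with $|E|\le T$, and a clean set $J$. With probability $1-o(1)$ over $\mathcal F$, the following hold simultaneously for all $K\subseteq J$, where $\Lambda(K)=\sum_{i\in K}\rho_i(J)$:*
$$P^E(J)-2\Lambda(K)-Q^{-5}\le\widehat P^{\mathcal F}(J\setminus K)\le P^E(J)+Q^{-5}, \tag{6}$$
$$|\widehat B^{\mathcal F}(J\setminus K)-B^E(J)|\le Q^{-10}P^E(J)+2\Lambda(K)+Q^{-5}. \tag{7}$$

*Proof.* Changing one indicator changes $\widehat P^{\mathcal F}(J)$ and $\widehat B^{\mathcal F}(J)$ by at most $vU/r$. By (F1) and (4), both variances are at most $T(vU/r)^2\le r^{-1/2+\gamma/8+o(1)}$. With probability $1-o(1)$, both variables are therefore within $Q^{-5}/2$ of their means. By Lemma 2 and (4), the mean of $\widehat B^{\mathcal F}(J)$ is within $Q^{-10}P^E(J)$ of $B^E(J)$.

It remains to bound the effect of deleting $K$. For $i\in J$, put
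$$\widehat\rho_i=\frac1r\sum_{x\in E_i}\xi_{(b(i),x)}\,u\big(N^{\mathcal F}_{J\setminus\{i\}}(xa_i)\big).$$
Delete the indices of $K$ one at a time. Since $u$ is nondecreasing, deleting $i$ lowers $\widehat P^{\mathcal F}$ by an amount between $0$ and $\widehat\rho_i$. By Lemma 2, it changes $\widehat B^{\mathcal F}$ by at most $\widehat\rho_i$. It therefore suffices to show that, with probability $1-o(1)$,
$$\sum_{i\in J}\max\{\widehat\rho_i-2\rho_i(J),0\}\le Q^{-5}/2. \tag{8}$$

Fix $i\in J$ and let $M=\lceil2L/\theta\rceil=r^{o(1)}$. For $x\in E_i$, define
$$\mathcal Y_x=\begin{cases}\xi_{(b(i),x)}\,u\big(N^{\mathcal F}_{J\setminus\{i\}}(xa_i)\big)&\text{if }N^E_{J\setminus\{i\}}(xa_i)<M,\\ \xi_{(b(i),x)}\,U&\text{otherwise.}\end{cases}$$
Then $r\widehat\rho_i\le\sum_x\mathcal Y_x$. In the second case the sampled count has mean at least $2L$. By Chebyshev's inequality it is at least $L$ with probability at least $1/2$, and then $u$ takes the value $U$. By (5), it follows that $\mathbb E\sum_x\mathcal Y_x\le2r\rho_i(J)$.

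Each $\mathcal Y_x$ lies in $[0,U]$ and depends on at most $M$ indicators. The indicator of a position $(b',x')$ enters $\mathcal Y_x$ only if $xa_i\in x'A$. As $J$ is clean, this happens for at most $R$ elements $x\in E_i$. Thus each $\mathcal Y_x$ has nonzero covariance with at most $MR$ of these variables, and
$$\mathrm{Var}\Big(\sum_x\mathcal Y_x\Big)\le TMRU^2.$$
The left side of (8) therefore has mean at most
$$\frac wr\,U\sqrt{TMR}\le r^{-\gamma/16+o(1)}=o(Q^{-5}).$$
Markov's inequality gives (8). ∎

We now specify the samples over which the union bound is taken. For a set $F$ of positions and an integer $0\le t\le T$, let $V(F,t)$ be the set of lists $a'\in G^w$ with the following property. There is a set $J'$ omitting at most $k$ indices such that every $J\subseteq J'$ with $|J|\ge w-k^*$ satisfies
$$\widehat P^F(J)\le Q^5,\qquad|\widehat B^F(J)-\exp(-2vt/r)|\le6Q^{-5}, \tag{9}$$
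both quantities being computed with the list $a'$.

Call $(F,t)$ *typical* if $|F|\le2\theta T$ and $V(F,t)$ contains at least half of $G^w$. This notion does not depend on the actual list $a$.

**Lemma 4.** *For every $E$ with $|E|\le T$, the pair $(\mathcal F,|E|)$ is typical with probability $1-o(1)$.*

*Proof.* Chebyshev's inequality gives $|\mathcal F|\le2\theta T$ with probability $1-o(1)$.

Put $\mu=v|E|/r\le\ln Q$. Draw $a'$ uniformly and independently of $\mathcal F$, and compute all quantities with $a'$. For fixed $y$ and $J$, the count $N^E_J(y)$ is a sum of independent Bernoulli variables with means $|E_i|/r$, $i\in J$. Each of the following holds with probability $1-o(1)$ over $a'$.

1. There is a clean set $J'$ omitting at most $k$ indices. This is Lemma 1.

2. $|B^E([w])-\exp(-2\mu)|\le Q^{-5}$. Indeed, the mean of $B^E([w])$ is $\prod_i(1-2|E_i|/r)=\exp(-2\mu)+O(wT^2/r^2)$. By (F1), its variance is at most $16wT^2/r^2=r^{-1/2+o(1)}$.

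3. $\frac1r\sum_y5^{N^E_{[w]}(y)}\le Q^5/2$. Indeed, the left side has mean at most $\exp(4\mu)\le Q^4$.

4. The numbers $\ell_i=\frac4r\sum_{x\in E_i}5^{N^E_{[w]\setminus\{i\}}(xa'_i)}$ satisfy $\sum_i\ell_i^2\le Q^{26}/w$. Indeed, the Cauchy–Schwarz inequality and conditioning on $a'_i$ give $\mathbb E\ell_i^2\le16(T/r)^2\exp(24\mu)$. The sum thus has mean at most $Q^{24+o(1)}/w$.

Fix such an $a'$ and $J'$. Lemma 2 and (5) give $P^E(J')\le Q^5/2$ and $\rho_i(J')\le\ell_i$. For $K\subseteq J'$ with $|K|\le k^*$, the Cauchy–Schwarz inequality gives
$$\Lambda(K)\le\sqrt{k^*/w}\;Q^{13}=Q^{-5}.$$
By (1) and item 2, we also have $|B^E(J')-\exp(-2\mu)|\le2Q^{-5}$.

Substituting these bounds in Lemma 3 shows that, with probability $1-o(1)$ over $\mathcal F$, (9) holds for all the required $J$. Hence $a'\in V(\mathcal F,|E|)$ with probability $1-o(1)$ over the pair $(a',\mathcal F)$. By Markov's inequality, $V(\mathcal F,|E|)$ contains at least half of $G^w$ with probability $1-o(1)$. ∎

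*Proof of Theorem 1.*

**Step 1: a property of the key.** Fix a typical pair $(F,t)$. Let $\mathcal D$ be the least number of entries of $a$ that must be changed to reach $V(F,t)$. Changing one entry of $a$ changes $\mathcal D$ by at most one, and $\Pr(\mathcal D=0)\ge1/2$. The lower tail in (F1) gives $\mathbb E\mathcal D\le\sqrt w\le k/2$. The upper tail then gives
$$\Pr(\mathcal D>k)\le\exp\big(-k^2/(2w)\big)=\exp(-wQ^{-96}/2).$$
There are at most $(T+1)(n+1)^{2\theta T}=\exp(wQ^{-100+o(1)})$ typical pairs. With overwhelming probability, $a$ is therefore within distance $k$ of $V(F,t)$ for every typical pair.

Fix a list $a$ with this property and that of Lemma 1. Let $E$ be any set of $t\le T$ positions.

**Step 2: removing large loads.** Start from a clean set $J$ omitting at most $k$ indices, and put $\tau=Q^{-10}/k$. While some $i\in J$ has $\rho_i(J)>\tau P^E(J)$, remove it from $J$.

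Each removal multiplies the potential by less than $1-\tau$. Since $1\le\psi(j)\le1+Uj$, the potential always lies between $1$ and $1+U\ln Q\le r$. The process thus stops after at most $(\ln r)/\tau=kQ^{10}\ln r$ removals.

Let $J^*$ be the resulting clean set, and put $P^*=P^E(J^*)$. Every $i\in J^*$ satisfies $\rho_i(J^*)\le\tau P^*$.

**Step 3: comparison with a nearby list.** By Lemmas 3 and 4, some $F\subseteq E$ satisfies (6) and (7) for $(a,E,J^*)$ and makes $(F,t)$ typical. By Step 1, some $a'\in V(F,t)$ differs from $a$ in at most $k$ entries. Let $J'$ be the set provided for $a'$ by the definition of $V(F,t)$, and put
$$J=\{i\in J^*\cap J':a_i=a_i'\},\qquad K=J^*\setminus J.$$
Then $|K|\le2k$, and $J$ omits at most $3k+kQ^{10}\ln r\le k^*$ indices. The two lists agree on $J$, so (9) holds for $J$ with the actual list $a$.

By Step 2, $2\Lambda(K)\le4k\tau P^*=4Q^{-10}P^*$. Combining (6) and (9),
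$$(1-4Q^{-10})P^*\le Q^5+Q^{-5},$$
so $P^*\le2Q^5$. Combining (7) and (9),
$$|B^E(J^*)-\exp(-2vt/r)|\le6Q^{-5}+5Q^{-10}P^*+Q^{-5}\le17Q^{-5}.$$
By (1), replacing $J^*$ with $[w]$ adds at most $2k^*T/r\le Q^{-5}$. The left side of (3) is therefore at most $9rQ^{-5}\le rQ^{-4}$. ∎

### B. First Iteration of the Bit-Flipping Decoder

The counters measure how the syndrome weight changes when a position is flipped. Since (3) holds for all vectors, we may apply it after flipping a set of positions chosen by looking at the counters. Put
$$d=\lceil r/(vQ^2)\rceil.$$

**Proposition 1.** *Suppose that $\mathtt H$ has column weight $v$ and satisfies (3) for all vectors of weight at most $T$. For every error of weight $t\le T/2$, the first iteration leaves fewer than $2d$ discrepancies.*

*Proof.* Write $\sigma(\mathtt x)=\mathrm{wt}(\mathtt H\mathtt x^{\mathtt T})$ and $f(\mu)=(1-\exp(-2\mu))/2$. Put $\eta=dv/r=(1+o(1))Q^{-2}$. Let $\mathtt e$ have support $E$ and syndrome $\mathtt s$. Let $D$ be any set of $d$ positions, with indicator vector $\mathtt d$, and let $N(y)$ be the number of its positions involved in check $y$. Then
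$$\sum_{j\in D}(v-2\,\mathtt{upc}_j)=\sum_yN(y)(-1)^{s_y},\qquad\sigma(\mathtt e+\mathtt d)-\sigma(\mathtt e)=\sum_y(N(y)\bmod2)(-1)^{s_y}.$$
These two quantities differ by at most
$$\sum_y\big(N(y)-(N(y)\bmod2)\big)=dv-\sigma(\mathtt d)\le r(\eta^2+Q^{-4})\le3rQ^{-4},$$
where we used (3) and $f(\eta)\ge\eta-\eta^2$.

On $[0,vt/r+\eta]$ we have $f'\ge1/(2Q)$, and $t+d\le T$. If $D$ is disjoint from $E$, applying (3) to $\mathtt e$ and $\mathtt e+\mathtt d$ gives
$$\sum_{j\in D}(v-2\,\mathtt{upc}_j)\ge\frac{r\eta}{2Q}-5rQ^{-4}>0.$$
Some position of $D$ is then not flipped. As $D$ is arbitrary, fewer than $d$ error-free positions are flipped.

If $D\subseteq E$, then $\mathtt e+\mathtt d$ has weight $t-d$, and the same computation shows that the sum is negative. Some position of $D$ is then flipped. Hence fewer than $d$ erroneous positions remain unflipped. ∎

### C. Second Iteration of the Bit-Flipping Decoder

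The discrepancies depend on the key, so the second iteration must correct every small pattern. A statement of this kind follows from column intersections, as in [12]. We give a direct argument, which yields the probability bound that we need.

**Proposition 2.** *With overwhelming probability, the list has the following property. For every position $j=(b,x)$ and every set $D$ of at most $2d$ other positions, fewer than $v/2$ indices $i$ of block $b$ give a check $xa_i$ that involves a position of $D$.*

*Proof.* Left multiplication by an element of $G$ preserves incidences between positions and checks, so we may assume $x=1$. Fix $b$ and $D$.

If the check $a_i$ involves a position of $D$, then $a_i=x'a_{l(i)}$ for some index $l(i)$ with $(b(l(i)),x')\in D$. We have $l(i)\ne i$, because $j\notin D$.

Suppose that at least $v/2$ indices $i$ of block $b$ have this property. A uniformly random subset of $[w]$ contains $i$ and excludes $l(i)$ with probability $1/4$. Hence there is a set $I$ of at least $v/8$ such indices with $l(i)\notin I$ for all $i\in I$.

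For a fixed $I$, condition on the entries outside $I$. Each $a_i$ with $i\in I$ must then fall in a fixed set of at most $2dv$ elements. This has probability at most $(2dv/r)^{v/8}\le Q^{-v/8}$. Since $d\ln n=o(v)$, a union bound over $b$, $D$ and $I$ gives
$$n_0(n+1)^{2d}\,2^v\,Q^{-v/8}\le\exp(-v).\qquad∎$$

**Theorem 2 (Zero Decoding Failure Rate).** *Fix $n_0\ge2$ and $0<\gamma<1/2$, and let $r$ be sufficiently large in terms of $n_0$ and $\gamma$. Let $G$ be a group of order $r$ with at most $r^{1-2\gamma}$ conjugacy classes, and let $\sqrt r/\ln r\le v\le\sqrt r\ln r$. For all but a fraction $\exp(-r^{1/2-\gamma})$ of the keys, Algorithm 1 corrects every error of weight*
$$t\le\frac{\sqrt{\gamma\ln r}}{320}\cdot\frac rv.$$

*Proof.* All but this fraction of the keys satisfy both Theorem 1 and Proposition 2. The bound on $t$ equals $T/2$. By Proposition 1, the set $D$ of discrepancies after the first iteration has fewer than $2d$ elements, and the updated syndrome is that of $D$.

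Apply Proposition 2 to a position $j$ and the set $D\setminus\{j\}$. More than $v/2$ of the checks of $j$ involve no other discrepancy. These checks are all unsatisfied if $j\in D$, and all satisfied otherwise. The second iteration therefore flips exactly the positions of $D$. ∎

### D. On the Non-commutativity Hypothesis

The hypothesis on $G$ is met by familiar groups. In the table, $q$ is a sufficiently large prime power.

| Group | Order $r$ | Conjugacy classes | Admissible $\gamma$ |
|---|---|---|---|
| $\mathrm{PSL}_2(q)$ | $q(q^2-1)/\gcd(2,q-1)$ | at most $q+1$ | $\gamma<1/3$ |
| Affine group of $\mathbb F_q$ | $q(q-1)$ | $q$ | $\gamma<1/4$ |
| Heisenberg group over $\mathbb F_q$ | $q^3$ | $q^2+q-1$ | $\gamma<1/6$ |

It cannot simply be dropped. The following obstruction is well known for cyclic groups [9], [10].

**Proposition 3.** *If $G$ is abelian and $v\le t\le n-v$, then for every key there are two distinct errors of weight $t$ with the same syndrome.*

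*Proof.* The vector $(\mathtt h_2,\mathtt h_1,0,\dots,0)$ is a codeword of weight $2v$. Split its support into two halves of size $v$. Add to each half the same $t-v$ positions from outside the support. ∎

For $v=\Theta(\sqrt r)$, the contrast is as follows. Over an abelian group, the minimum distance is at most $2v$ and no decoder has radius $v$. Over the groups of Theorem 2, both the minimum distance and the radius of Algorithm 1 are $\Omega(v\sqrt{\ln r})$ for almost all keys.

Near-codewords show where the proof stops in the abelian case. The error $(\mathtt h_1,0,\dots,0)$ has syndrome $\mathtt h_1^2$, of weight at most $v$, which violates (3). For this error $E_ia_i\subseteq a_iA$ for every $i\le v$. Every index of the first block is then rich, and Lemma 1 fails.

## IV. Application to Cryptosystems with Compact Keys

Take $n_0=2$ and consider the group-algebra version of BIKE from [14], written with the key acting on the right. The private key is a uniform pair $(\mathtt h_1,\mathtt h_2)$ of elements of weight $v$, with $\mathtt h_2$ invertible. The public key is $\mathtt h=\mathtt h_1\mathtt h_2^{-1}$.

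An error $(\mathtt e_1,\mathtt e_2)$ of weight $t$ is encrypted as $\mathtt c=\mathtt e_1\mathtt h+\mathtt e_2$. Decryption runs Algorithm 1 on $\mathtt c\mathtt h_2=\mathtt e_1\mathtt h_1+\mathtt e_2\mathtt h_2$. The public key and the ciphertext have $r$ bits each. As usual for MDPC schemes, $v$ and $t$ are taken proportional to a parameter $\lambda$.

**Corollary 1.** *Fix $c_1,c_2>0$ and $0<\gamma<1/6$. Let $v\sim c_1\lambda$ be odd and let $t\sim c_2\lambda$. For all sufficiently large $\lambda$, there is an explicit group of order*
$$r=\Theta\big(\lambda^2/\sqrt{\ln\lambda}\big)$$
*for which all but a fraction $\exp(-\lambda^{1-3\gamma})$ of the keys decrypt every valid ciphertext correctly.*

*Proof.* Let $G$ be the Heisenberg group over $\mathbb F_q$, where $q$ is the least power of two with
$$r=q^3\ge\frac{320\,vt}{\sqrt{\gamma\ln\lambda}}.$$
Then $r=\Theta(\lambda^2/\sqrt{\ln\lambda})$ and $v/\sqrt r=\Theta((\ln\lambda)^{1/4})$, so (2) holds. Since $r\ge\lambda$, the weight $t$ is within the radius of Theorem 2.

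As $G$ is a $2$-group, the augmentation ideal of $\mathbb F_2[G]$ is nilpotent. Every element of odd weight is therefore invertible, and the private key is uniform among all keys. Finally, $r^{1/2-\gamma}\ge\lambda^{1-3\gamma}$ for large $\lambda$. ∎

For any other group and weights covered by Theorem 2, the fraction of exceptional private keys is at most $p_{\rm inv}^{-1}\exp(-r^{1/2-\gamma})$. Here $p_{\rm inv}>0$ is the probability that $\mathtt h_2$ is invertible. This fraction is negligible whenever key generation by rejection takes expected polynomial time.

The correctness error used in the transformations of Hofheinz, Hövelmanns and Kiltz [22] is the average over keys of the failure probability for the *worst* plaintext. Corollary 1 bounds it by $\exp(-\lambda^{1-3\gamma})$, even though the plaintext is the error vector itself. By Proposition 3, the same quantity equals $1$ over any abelian group when $v\le t\le n-v$.

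Chosen-ciphertext security also needs a hardness assumption over the chosen group, which we do not examine. Quotients and idempotents may help an attacker, as noted in [14]. We chose Heisenberg groups only because invertibility is automatic.

## V. Concluding Remarks

We proved that, over large groups with few conjugacy classes, almost every MDPC key has the predicted syndrome weight for all errors of weight up to a constant multiple of $(r/v)\sqrt{\ln r}$. As a consequence, two majority bit-flipping iterations correct all errors up to a radius of that order. Asymptotically, compact keys are thus compatible with a DFR of zero for any constant ratio $t/v$.

Three questions about correctness remain open.

* Treating the checks as independent suggests that random errors can be decoded up to $t\approx(r/4v)\ln v$. Our worst-case radius is smaller by a factor of order $\sqrt{\ln r}$.
* Our bound on the fraction of exceptional keys is negligible but larger than $2^{-\lambda}$, and we have no efficient test for such keys.
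* The proof gives no information at the lengths used in practice.
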